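# Adaptive Incentive Design with Unbounded Types: Exact Minimax Regret for Noiseless, Odd-Degree Marginal Costs

Claude

*Autonomous unpublished manuscript*

Abstract— **A principal who steers the Nash equilibrium of an unknown game usually identifies the agents' types first. We show that this step can be unavoidable. Consider $n\ge2$ agents with unconstrained actions, linear incentives, and polynomial marginal costs of degree at most $d$, where $d$ is odd. Equilibria are unique, Lipschitz in the incentive, and observed exactly, and the uncontrolled equilibrium is within distance $r$ of the target. If no bound on the types is known, the minimax cumulative regret of randomized policies over $T$ rounds is exactly $r^2\min\{T,K\}$, where $K=\binom{n+d}{d}$ is the number of monomial kernels. The value is the same for games that violate monotonicity by an arbitrarily small angle. In contrast, it is at most $(2n+d)r^2$ for monotone games, and at most $(n+d)r^2$ if any bound on the types is known.**

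## I. INTRODUCTION

In an incentive design problem, a principal attaches payments to the actions of selfish agents so that their Nash equilibrium (NE) moves to a desired point [1]. When costs are private, the principal can estimate their parameters, or types, from repeated responses [2]. Vasileiou, Zhang and Zhang [3] combine Gaussian probing, least squares over monomial kernels, and a switching rule. They obtain vanishing average regret in quadratic games with exact observations. Their later work treats noisy polynomial models on compact action sets [4], [5], and reaches cumulative regret $O(\sqrt T\log T)$ under a weighted monotonicity condition.

These guarantees are upper bounds, stated as rates in the horizon. The underlying policies probe until the information matrix is nonsingular, which in a coupled game takes at least $K=\binom{n+d}{d}$ rounds. Yet the principal needs only $n$ numbers, the marginal costs at the target. It is therefore natural to ask whether a better policy could skip most of the identification.

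We give two answers. First, with no bound on the types, no policy can save even one round. For $n\ge2$ and odd $d$, every randomized policy makes essentially no progress during its first $K$ rounds in some nearly monotone game. This determines the minimax regret, including its constant. Second, exact monotonicity or any known bound on the types reduces the regret to $O((n+d)r^2)$. When $d$ is proportional to $n$, the gap is exponential.

The closest lower bounds we know concern linear responses. For solving linear systems from matrix-vector products, Braverman et al. [6] prove a nearly linear bound in the positive definite case. Dereziński, Epperly and Meyer [7] show that, without the transpose, $\lceil n/2\rceil$ products are needed for constant accuracy and $n$ for accuracy of order $n^{-1/2}$, even for orthogonal matrices. Linear instances cannot force more than $n+1$ rounds. Our instances are ill-conditioned and force $\binom{n+d}{d}$. The incentive lower bounds of [8] arise from noise and manipulation, both absent here. For noiseless polynomial bandits, [9] gives upper bounds in terms of the dimension of the model.

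Our density calculation is an adaptive form of the Kac–Rice formula [10]. Conditioning on affine slices also appears in [11], and the Wishart argument in Theorem 4 is adapted from [6].

## II. PROBLEM FORMULATION AND MINIMAX REGRET

Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\mathbb R$ to minimize $\ell_i(x)+p_ix_i$, where $p\in\mathbb R^n$ is the incentive. The marginal costs $F_i=\partial\ell_i/\partial x_i$ have the form

$$F(x)=\Theta\phi(x),\qquad \Theta\in\mathbb R^{n\times K},\qquad K=\binom{n+d}{d},\tag{1}$$

where $\phi$ lists the monomials of degree at most $d\ge1$. We identify a polynomial map with its coefficient matrix, the *type*. Every such map comes from a game, by integrating $F_i$ in $x_i$. Quadratic games correspond to $d=1$. The principal's target is $\bar x$.

**Assumption 1.** *For known constants $\mu,L,r>0$:*

1. *$\partial F_i/\partial x_i\ge\mu$ on $\mathbb R^n$ for every $i$;*
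2. *$F$ is a bijection of $\mathbb R^n$ with an $L$-Lipschitz inverse;*
3. *$\|F^{-1}(0)-\bar x\|\le r$.*

Thus each cost is strongly convex in the agent's own action, and the unique NE $x^*(p)=F^{-1}(-p)$ is Lipschitz. These are the structural properties used in [3]. The third condition fixes the scale of the regret.

**Assumption 2.** *After issuing $p_t$, the principal observes $x_t=x^*(p_t)$ exactly.*

A *policy* chooses $p_t$ as a Borel function of $x_1,\dots,x_{t-1}$ and an independent random seed. It is defined on all histories, and neither its incentives nor its computation are limited. For a class $\mathcal C$ of games and $1\le T\le\infty$, the minimax regret is

$$V_T(\mathcal C)=\inf_{\text{policies}}\ \sup_{F\in\mathcal C}\ E\sum_{t=1}^T\|x_t-\bar x\|^2.$$

Let $\mathcal G$ be the class of all maps (1) satisfying Assumption 1. Let $\mathcal M_\eta\subseteq\mathcal G$ consist of those for which

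$$\langle F(x)-F(y),x-y\rangle\ge-\eta\,\|F(x)-F(y)\|\,\|x-y\|\quad\text{for all }x,y.\tag{2}$$

The monotone games form the class $\mathcal M_0$.

**Theorem 1.** *Let Assumption 2 hold, let $n\ge2$, let $d$ be odd, and let $\eta,\gamma\in(0,1)$. For every policy there is a game in $\mathcal M_\eta$ in which*

$$P\big(\|x_t-\bar x\|>(1-\gamma)r\ \text{ for all }t\le K\big)\ge1-\gamma.$$

The hard games are very stiff in one hidden direction. Their responses stay near a polynomial hypersurface that avoids the target, unless the incentive is comparable to the stiffness. Any $K-1$ points lie on some hypersurface of degree at most $d$, and we show that $K-1$ responses do not reveal how large the stiffness is.

The proof uses three lemmas. The classes above are preserved by translating the game and the target together, so we take $\bar x=0$. For a unit vector $w$ and $\varepsilon\in[0,1]$, put

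$$Q_{w,\varepsilon}=I-(1-\varepsilon)ww^\top.$$

**Lemma 1.** *Under the hypotheses of Theorem 1, there are a nonempty open set $U\subset\mathbb R^{n\times K}$, a nonempty open subset $\Omega$ of the unit sphere, and $c>0$ such that, for all $H\in U$ and $w\in\Omega$:*

*(a) $H$ is a diffeomorphism of $\mathbb R^n$;*

*(b) $Q_{w,\varepsilon}^{-1}H\in\mathcal M_\eta$ for all $\varepsilon\in(0,1]$;*

*(c) $w^\top H(x)\ge c$ whenever $\|x\|\le(1-\gamma)r$.*

*Proof.* Let $d=2m+1$, $e=n^{-1/2}(1,\dots,1)^\top$ and $a=-(1-\gamma/2)re$. Choose $\kappa,C>0$ with

$$(m+1)\kappa\le\min\{\eta,\,1/(2\sqrt n)\},\qquad C\kappa^2/2\ge\max\{\mu,1/L\}.$$

Write $x-a=ue+v$ with $v\perp e$, and set

$$s=1+u^2+\kappa^2\|v\|^2,\qquad g=ue+\kappa^2v,\qquad H_0(x)=Cs^mg.$$

The map $H_0$ has degree $d$ and Jacobian

$$DH_0=Cs^m\big[ee^\top+\kappa^2(I-ee^\top)+2m\,gg^\top/s\big].$$

Since $\|g\|^2\le s$, we have $C\kappa^2s^mI\preceq DH_0\preceq Cd\,s^mI$. Put $\beta=Cs^m(1+2mu^2/s)$. Since $2\kappa|u|\|v\|\le s$, we also have $\|DH_0\,e/\beta-e\|\le m\kappa$.

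The entries of $D(H-H_0)$ have degree at most $2m$, and $s$ is at least a positive multiple of $(1+\|x\|)^2$. Hence $\sup_x\|DH-DH_0\|/s^m\to0$ as $H\to H_0$. Write $h=w^\top H$. For $(H,w)$ in a small neighborhood $U\times\Omega$ of $(H_0,e)$, the following therefore hold on all of $\mathbb R^n$:

$$\tfrac12(DH+DH^\top)\succeq\tfrac12C\kappa^2I,\qquad \|\nabla h/\beta-w\|\le(m+1)\kappa,\qquad w_i\ge\tfrac1{2\sqrt n}.\tag{3}$$

The first inequality makes $H$ strongly monotone, hence a diffeomorphism with an $L$-Lipschitz inverse. This proves (a).

For (b), write $F=Q_{w,\varepsilon}^{-1}H=H+\lambda wh$, where $\lambda=1/\varepsilon-1\ge0$. By (3), $\partial_ih\ge0$, so $\partial_iF_i\ge\partial_iH_i\ge\mu$. The map $F^{-1}=H^{-1}\circ Q_{w,\varepsilon}$ is $L$-Lipschitz. Also $\|F^{-1}(0)-a\|\le L\|H(a)\|$, which is at most $\gamma r/2$ after shrinking $U$, because $H_0(a)=0$. Thus Assumption 1 holds.

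To check (2), let $\Delta$ denote the increment between two points. Integrating (3) along the segment gives

$$\Delta h=\bar\beta\,(w+b)^\top\Delta x,\qquad \bar\beta>0,\quad\|b\|\le\eta.$$

If $\Delta h$ and $w^\top\Delta x$ have opposite signs, then $|w^\top\Delta x|\le\eta\|\Delta x\|$. Using $w^\top\Delta F=(1+\lambda)\Delta h$, we obtain in all cases

$$\langle\Delta F,\Delta x\rangle\ge\lambda\,\Delta h\;w^\top\Delta x\ge-\eta\lambda|\Delta h|\,\|\Delta x\|\ge-\eta\|\Delta F\|\,\|\Delta x\|.$$

Finally, $u\ge\gamma r/2$ on the ball in (c), so $e^\top H_0\ge C\gamma r/2$ there. Shrinking $U$ and $\Omega$ again gives (c). ∎

Call $z=(z_1,\dots,z_j)\in(\mathbb R^n)^j$ *regular* if $\phi(z_1),\dots,\phi(z_j)$ are linearly independent. In that case, let $\operatorname{vol}(z)$ be the volume of the parallelepiped they span. For $y\in(\mathbb R^n)^j$, define the affine space

$$\mathcal A(z,y)=\{H\in\mathbb R^{n\times K}:H(z_t)=y_t,\ t\le j\},$$

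equipped with its Euclidean volume $dH$.

**Lemma 2.** *Let $H$ have a continuous density $\rho$ with compact support in $U$. Let $z_t=H^{-1}(y_t)$, where $y_t$ is a Borel function of $z_1,\dots,z_{t-1}$. For $j<K$, the law of $(z_1,\dots,z_j)$, restricted to regular tuples, has Lebesgue density $f_j(z,y(z))$, where*

$$f_j(z,y)=\operatorname{vol}(z)^{-n}\int_{\mathcal A(z,y)}\rho(H)\prod_{t\le j}|\det DH(z_t)|\,dH.\tag{4}$$

*For each regular $z$, the function $f_j(z,\cdot)$ is continuous.*

*Proof.* We show by induction that, for every Borel $\psi\ge0$,

$$E\big[\psi(H,z)\mathbf 1_{z\text{ regular}}\big]=\int_{\text{regular}}\operatorname{vol}(z)^{-n}\int_{\mathcal A(z,y(z))}\psi(H,z)\rho(H)\prod_{t\le j}|\det DH(z_t)|\,dH\,dz.$$

The case $j=0$ is trivial. For the inductive step, fix a regular $j$-tuple $z$, which also fixes $y_{j+1}$. On $U\cap\mathcal A(z,y(z))$, consider the smooth map $H\mapsto\zeta=H^{-1}(y_{j+1})$. Its derivative is

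$$\dot H\mapsto-DH(\zeta)^{-1}\dot H\phi(\zeta),$$

where the rows of $\dot H$ range over the orthogonal complement of $\phi(z_1),\dots,\phi(z_j)$.

Let $\phi^\perp(\zeta)$ be the projection of $\phi(\zeta)$ onto that complement. The normal Jacobian of the map is $\|\phi^\perp(\zeta)\|^n/|\det DH(\zeta)|$. It is positive exactly when $(z,\zeta)$ is regular, and then $\operatorname{vol}(z,\zeta)=\operatorname{vol}(z)\|\phi^\perp(\zeta)\|$. The fiber over $\zeta$ is cut out by the additional constraint $H(\zeta)=y_{j+1}$.

Apply the identity for $j$ to $\psi(H,z,\zeta)\mathbf 1_{(z,\zeta)\text{ regular}}$, viewed as a function of $(H,z)$. The coarea formula [12], applied to the inner integral, gives the identity for $j+1$.

For continuity, note that $\mathcal A(z,y)$ is a translate of $\mathcal A(z,0)$ by a matrix linear in $y$, and that the integrand in (4) is continuous with compact support. ∎

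Observations at $z_1,\dots,z_j$ determine a polynomial map of degree at most $d$ on the set

$$S(z)=\{\zeta:\phi(\zeta)\in\operatorname{span}(\phi(z_1),\dots,\phi(z_j))\}.$$

Equivalently, $S(z)$ is the common zero set of all polynomials of degree at most $d$ that vanish at $z_1,\dots,z_j$. It is Lebesgue null when $j<K$. We need a stronger property.

**Lemma 3.** *If $n\ge2$ and $j\le K-2$, then $\dim S(z)\le n-2$ for almost every $j$-tuple $z$.*

*Proof.* Adding points enlarges $S$. By Fubini's theorem, it suffices to bound $\dim S(z_1,\dots,z_{K-2})$ for almost every $z=(z_1,\dots,z_{K-1})$. Define

$$P_z(\zeta)=\det[\phi(z_1),\dots,\phi(z_{K-1}),\phi(\zeta)].$$

Having degree exactly $d$ and being irreducible over $\mathbb C$ is a Zariski-open condition. Indeed, after homogenization, the reducible forms are a finite union of images of products of projective spaces, and these images are closed.

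Some $P_z$ satisfies this condition. A polynomial of degree at most $d$ that vanishes on the real graph $\zeta_1=\zeta_2^d$ is a scalar multiple of the irreducible polynomial $\zeta_1-\zeta_2^d$. The vectors $\phi(\zeta)$ on this graph therefore span a hyperplane. Choosing a basis among them makes $P_z$ a nonzero multiple of $\zeta_1-\zeta_2^d$.

The coefficients of $P_z$ are polynomials in $z$, so $P_z$ is irreducible of degree $d$ for almost every $z$. The polynomials of degree at most $d$ vanishing at $z_1,\dots,z_{K-2}$ form a space of dimension at least two. This space contains $P_z$ and a polynomial not proportional to it. The two are coprime, so their common zero set has dimension at most $n-2$. ∎

*Proof of Theorem 1.* Draw $H$ as in Lemma 2 and, independently, $w$ uniformly from $\Omega$. For $\varepsilon\in[0,1]$, let $P_\varepsilon$ be the law of the experiment that answers an incentive $p$ with

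$$H^{-1}(-Q_{w,\varepsilon}p).\tag{5}$$

For $\varepsilon>0$, this is the NE of the game in Lemma 1(b). The case $\varepsilon=0$ serves only for comparison. We first fix the seed, so the policy is deterministic. We use two standard facts [13]: semialgebraic relations admit semialgebraic selections, and semialgebraic maps do not increase dimension.

*Step 1: Removing redundant incentives.* Suppose incentives $q_1,\dots,q_j$ have produced a regular tuple $z$. For $\zeta\in S(z)$, write $\phi(\zeta)=\sum_ta_t(\zeta)\phi(z_t)$ and put

$$\Gamma(\zeta)=\sum_ta_t(\zeta)q_t.$$

Call $p$ *redundant* if $p=\Gamma(\zeta)$ for some $\zeta\in S(z)$. In that case,

$$H(\zeta)=\sum_ta_t(\zeta)H(z_t)=-Q_{w,\varepsilon}p,$$

so the response is $\zeta$ and can be computed without issuing $p$. Nonredundant incentives exist for $j<K$, because $\Gamma(S(z))$ has dimension less than $n$.

Simulate the policy through its first $K-1$ responses, issuing only its nonredundant incentives. Then add nonredundant incentives until exactly $K-1$ have been issued. If the history ceases to be regular, treat every incentive as nonredundant. All these choices can be made Borel by semialgebraic selection.

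Denote the issued incentives by $q_t$ and their responses by $z_t$. The original incentives $p_1,\dots,p_K$ are then Borel functions of $z_1,\dots,z_{K-1}$. These functions do not depend on $H$, $w$ or $\varepsilon$.

*Step 2: Under $P_0$, the tuple $(z_1,\dots,z_{K-1})$ is almost surely regular.* A single point is regular. Suppose $z=(z_1,\dots,z_j)$ is almost surely regular, where $j\le K-2$. By Lemma 2, applied for each $w$, the pair $(w,z)$ has a joint density. By Lemma 3, we may assume $\dim S(z)\le n-2$.

If $z_{j+1}\in S(z)$, then

$$Q_{w,0}\,q_{j+1}=-H(z_{j+1})=Q_{w,0}\,\Gamma(z_{j+1}).$$

The kernel of $Q_{w,0}$ is spanned by $w$, and $q_{j+1}$ is nonredundant. Hence

$$w\in\left\{\pm\frac{q_{j+1}-\Gamma(\zeta)}{\|q_{j+1}-\Gamma(\zeta)\|}:\zeta\in S(z)\right\}.$$

This set is determined by $z$ and has dimension at most $n-2$, so it is null in the unit sphere. By Fubini's theorem the event has probability zero, which completes the induction.

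*Step 3: The incentives do not grow with the stiffness.* Now let $z=(z_1,\dots,z_{K-1})$. On regular tuples, the $P_\varepsilon$-density of $(w,z)$ with respect to the uniform law on $\Omega$ times Lebesgue measure is

$$f_{K-1}\big(z,(-Q_{w,\varepsilon}q_t(z))_{t<K}\big).$$

For fixed $(w,z)$, it converges as $\varepsilon\to0$ to the $P_0$-density, by Lemma 2. This requires no continuity of the policy. The limit has total mass one by Step 2. Fatou's lemma therefore gives, for every $R$,

$$\liminf_{\varepsilon\to0}P_\varepsilon\Big(\max_{t\le K}\|p_t\|\le R\Big)\ge P_0\Big(\max_{t\le K}\|p_t\|\le R\Big).$$

The right side tends to one as $R\to\infty$. By (5), the responses to the original policy satisfy $w^\top H(x_t)=-\varepsilon w^\top p_t$. Lemma 1(c) now yields

$$P_\varepsilon\Big(\min_{t\le K}\|x_t\|\le(1-\gamma)r\Big)\le P_\varepsilon\Big(\max_{t\le K}\|p_t\|\ge c/\varepsilon\Big)\longrightarrow0.$$

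By dominated convergence, the same limit holds after averaging over the seed. Choose $\varepsilon>0$ for which the averaged probability is below $\gamma$. Some fixed pair $(H,w)$ then has probability below $\gamma$, and $Q_{w,\varepsilon}^{-1}H$ is the required game. ∎

Gaussian probing matches this lower bound.

**Theorem 2.** *Let Assumption 2 hold, let $n\ge2$, and let $d$ be odd. For every $\eta>0$ and $1\le T\le\infty$,*

$$V_T(\mathcal G)=V_T(\mathcal M_\eta)=r^2\min\left\{T,\binom{n+d}{d}\right\}.\tag{6}$$

*Proof.* Theorem 1 gives the lower bound $(1-\gamma)^3r^2\min\{T,K\}$ for every $\gamma\in(0,1)$.

For the upper bound, issue $K$ independent incentives with law $\mathcal N(0,\delta^2I)$. A polynomial map of $\mathbb R^n$ sends null sets to null sets, so each response has a density. Since $S(z)$ is null for fewer than $K$ points, the responses are almost surely regular. Least squares then recovers the type exactly:

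$$\Theta=-[p_1,\dots,p_K]\,[\phi(x_1),\dots,\phi(x_K)]^{-1}.\tag{7}$$

Issue $-\Theta\phi(\bar x)$ from then on. The expected regret is at most $(r+L\delta\sqrt n)^2\min\{T,K\}$. Let $\delta\to0$. ∎

**Remark.** *Agents can reach equilibrium in the hard games by gradient play. Along $\dot x=-F(x)-p$, the function $(x-x^*(p))^\top Q_{w,\varepsilon}(x-x^*(p))$ decays at exponential rate at least $2\mu$, by (3).*

**Remark.** *If the principal is told $x^*(0)$, as in the homogeneous quadratic model of [3], then $K$ is replaced by $K-1$ in (6). To see this, treat $p_1=0$ as a free round in both bounds. For even $d$, the upper bound still holds and the lower bound for degree $d-1$ applies, but we do not determine the exact value.*

## III. INCENTIVE DESIGN WITH BOUNDED OR MONOTONE TYPES

Theorem 1 uses both unbounded types and a violation of monotonicity. We now show that it needs both. Let

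$$\mathcal B_N=\{F\in\mathcal G:\|\Theta\|_F\le N\},\qquad x^\circ=x^*(0).$$

To find the right incentive, it is enough to know $F$ on the line from $x^\circ$ to $\bar x$. Finite differences at separated scales recover this restriction.

**Lemma 4.** *Suppose the principal knows $x^\circ$ and a bound $N$ with $F\in\mathcal B_N$. For any $\delta>0$, it can use $n+d-1$ incentives of norm at most $\delta$ to compute $\hat p$ with $\|\hat p+F(\bar x)\|\le\delta$.*

*Proof.* Put $v=\bar x-x^\circ$ and $J=DF(x^\circ)$, and write

$$F(x^\circ+sv)=\sum_{j=1}^dc_js^j,\qquad c_1=Jv.$$

Choose a small $s_d>0$ and set $s_{j-1}=s_j^{\,j+1}$ for $j=d,\dots,2$. The constants in $O(\cdot)$ below depend only on $n,d,N,L,r,\bar x$.

First issue the $n$ incentives $-s_1e_i$, where $e_i$ are the coordinate vectors. Let $X$ have columns $(x^*(-s_1e_i)-x^\circ)/s_1$. Each column has norm at most $L$, so Taylor's formula gives $JX=I+O(s_1)$. Thus

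$$\hat J:=X^{-1}=J+O(s_1),\qquad \hat c_1:=\hat Jv=c_1+O(s_1).$$

For $j=2,\dots,d$, suppose $\hat c_i=c_i+O(s_i)$ for all $i<j$. Issue $-\sum_{i<j}\hat c_is_j^i$, call the response $x$, and put $z=x^\circ+s_jv$. The choice of scales gives

$$F(z)-F(x)=c_js_j^j+O(s_j^{j+1}).$$

Hence $\|z-x\|=O(s_j^j)$ by Assumption 1. Both points are within $O(s_j)$ of $x^\circ$, so also

$$F(z)-F(x)=\hat J(z-x)+O(s_j^{j+1}).$$

It follows that $\hat c_j:=s_j^{-j}\hat J(z-x)=c_j+O(s_j)$.

Finally, $\hat p=-\sum_j\hat c_j$ has error $O(s_d)$, and every incentive used has norm $O(s_d)$. Take $s_d$ small enough. ∎

In a monotone game, the principal can obtain a bound on the type from the data.

**Lemma 5.** *The monotone polynomial maps of degree at most $d$ with prescribed values at $n+1$ affinely independent points form a bounded set.*

*Proof.* Otherwise, normalize an unbounded sequence of such maps and pass to a convergent subsequence. The limit $G$ is a nonzero monotone polynomial map vanishing at the given points $z_0,\dots,z_n$.

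Let $y=\sum_ta_tz_t$ lie in the interior of their simplex, with $a_t>0$ and $\sum_ta_t=1$. Monotonicity gives $\langle G(y),y-z_t\rangle\ge0$ for every $t$. The sum of these quantities with weights $a_t$ is zero, so each is zero. The vectors $y-z_t$ span $\mathbb R^n$, hence $G(y)=0$. Thus $G$ vanishes on an open set, a contradiction. ∎

Let $b=0$ if a bound $N$ is known, and $b=n$ if the game is only known to be monotone. With independent $\omega_t\sim\mathcal N(0,I)$, consider the incentive law

$$p_t=\begin{cases}0,&\text{in the first round},\\ \delta\omega_t,&\text{in the next }b\text{ rounds},\\ \text{the incentives of Lemma 4},&\text{in the next }n+d-1\text{ rounds},\\ \hat p+\delta\omega_t,&\text{in the next }K\text{ rounds},\\ -\Theta\phi(\bar x),&\text{afterwards}.\end{cases}\tag{8}$$

The last phase uses the type recovered from the preceding $K$ rounds, as in (7). Identification thus takes place near the target, where it costs almost nothing.

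**Theorem 3.** *Let Assumption 2 hold. For all $n,d\ge1$ and every $N$ for which $\mathcal B_N$ is nonempty,*

$$V_\infty(\mathcal B_N)\le(n+d)r^2,\qquad V_\infty(\mathcal M_0)\le(2n+d)r^2.$$

*Proof.* In the monotone case, the first $n+1$ responses are almost surely affinely independent. By Lemma 5, the supremum of $\|\Theta\|_F$ over monotone maps consistent with them is finite. It is a semialgebraic, hence Borel, function of the data. Round it up to an integer $N$ for use in Lemma 4.

In both cases, the $K$ responses in the fourth phase are almost surely regular, as in Theorem 2. The last phase therefore incurs no regret, and the expected total regret is at most

$$(n+d+b)(r+L\delta\sqrt n)^2+KL^2\delta^2(n+1).$$

Let $\delta\to0$. ∎

For $d\le n$, these bounds are tight within a factor of three (as $N\to\infty$ in the bounded case).

**Theorem 4.** *Let Assumption 2 hold. For $n\ge2$ and $d\ge1$,*

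$$\lim_{N\to\infty}V_n(\mathcal M_0\cap\mathcal B_N)\ge nr^2.$$

*Proof.* Take $\bar x=0$, fix the seed, and let $\gamma\in(0,1/2)$ and $\alpha,\tau\in(0,1)$. Draw a positive definite $n\times n$ matrix $W$ with Wishart density proportional to $(\det W)^{\alpha-1}e^{-\operatorname{tr}W}$ [14]. With $\Lambda=\operatorname{diag}(\tau,1,\dots,1)$, consider the response

$$x^*(p)=re_1-\Lambda W\Lambda p.$$

By Gram–Schmidt orthogonalization, with padding if needed, $p_1,\dots,p_n$ are functions of the products of $W$ with $n-1$ adaptively chosen orthonormal vectors.

The density of $W$ is orthogonally invariant. Factoring it shows that the Schur complement of $W_{11}$ is independent of the first column and has a density of the same form in dimension $n-1$. Applying this after each product gives

$$W=W_0+\xi zz^\top.$$

Here the singular positive semidefinite matrix $W_0$ and the unit vector $z$ are determined by the products. The scalar $\xi$ is independent of them and has density $\xi^{\alpha-1}e^{-\xi}/Z_\alpha$, where $Z_\alpha\to\infty$ as $\alpha\to0$.

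Choose a unit vector $k\in\ker W_0$ and put $u=\Lambda^{-1}k/\|\Lambda^{-1}k\|$. For $t\le n$,

$$u^\top x_t=ru_1-\xi\beta_t,$$

where $\beta_t$ is determined by the products. The density of $\log\xi$ is at most $1/Z_\alpha$. Hence

$$P(\gamma r\le|\xi\beta_t|\le2r)\le\log(2/\gamma)/Z_\alpha.\tag{9}$$

If $k_1^2\ge\tau$, then $u_1^2\ge1/(1+\tau)$. Otherwise, $k^\top Wk\le\xi$ implies

$$\sqrt{(1-\tau)\lambda_{\min}(W')}\le\sqrt\xi+\sqrt{\tau W_{11}},\tag{10}$$

where $W'$ omits the first row and column of $W$. We have $E\xi=\alpha$ and $EW_{11}=\alpha+(n-1)/2$. The matrix $W'$ has density proportional to $(\det W')^{\alpha-1/2}e^{-\operatorname{tr}W'}$, and converges in law to an almost surely positive definite matrix as $\alpha\to0$. The probability of (10) therefore tends to zero as $\alpha,\tau\to0$, uniformly over policies.

Together with (9), this lets us fix $\alpha,\tau$, independently of the policy, so that all $n$ responses have norm at least $(1-2\gamma)r$ with probability at least $1-\gamma$.

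Restrict $W$ to a compact set of positive definite matrices having probability at least $1-\gamma$. For a large constant $C$, the games

$$F(x)=C(\Lambda W\Lambda)^{-1}(x-re_1)$$

all lie in $\mathcal M_0\cap\mathcal B_N$ for some $N$. The known factor $C$ only rescales incentives. Averaging over $W$ and the seed gives $V_n(\mathcal M_0\cap\mathcal B_N)\ge(1-2\gamma)^3nr^2$. Let $\gamma\to0$. ∎

**Remark.** *Although $\mathcal G=\bigcup_N\mathcal B_N$, for $n\ge2$ and odd $d$ we have*

$$\sup_NV_\infty(\mathcal B_N)\le(n+d)r^2,\qquad V_\infty(\mathcal G)=\binom{n+d}{d}r^2.$$

*For $d\ge3$ and small $\gamma$, the stiffness in Theorem 1 must therefore depend on the policy. The law (8) relies on exact observations at very small scales, and we make no claim that it tolerates noise. We also leave open the minimax regret under monotonicity with unknown diagonal weights, the condition used in [5].*

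## IV. NUMERICAL EXAMPLE

Take two agents with quadratic costs, so that $K=3$, and let $\bar x=0$. Suppose the incentives $(0,0)$ and $(-1,0)$ produce the responses $(-1,-1)$ and $(0,-2)$. For every $\lambda\ge0$, both observations agree with the game

$$F(x)=\begin{bmatrix}2+\lambda&1+\lambda\\1+\lambda&1+\lambda\end{bmatrix}\left(x+\begin{bmatrix}1\\1\end{bmatrix}\right),$$

which satisfies Assumption 1 with $\mu=1$, $L=3$ and $r=\sqrt2$. The response to a third incentive $(a,b)$ has coordinate sum $-2-b/(1+\lambda)$. If $|b|\le100$ and $\lambda=10^4$, it is still at distance more than $1.407$ from the target.

In a monotone game, Lemma 5 ends this uncertainty about the stiffness after $n+1$ affinely independent responses, whatever the degree. In a nearly monotone game, the line in this example can be replaced by a curved hypersurface, and the uncertainty costs $K$ rounds. The table evaluates the bounds of Theorems 2–4 on $V_\infty/r^2$.

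| $(n,d)$ | $\mathcal G$ and $\mathcal M_\eta$, $\eta>0$ | Monotone games | Known bound, $N\to\infty$ |
|---|---|---|---|
| $(10,3)$ | 286 | 10 to 23 | 10 to 13 |
| $(10,5)$ | 3,003 | 10 to 25 | 10 to 15 |
| $(50,5)$ | 3,478,761 | 50 to 105 | 50 to 55 |
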